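\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Sparsity in\\ Multivariate Tie-breaker Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Morrison and Owen choose D-optimal treatment probabilities for subjects with $d$ covariates, under a budget and a requirement that the probabilities respect a priority order. Their sparsity theorem says that the solution almost surely has at most $\binom{d+2}{2}+2$ distinct levels. We give a short proof that only shifts levels up and down, and it lowers the bound by one. A single linear dependence settles the case of a unique solution. Fischer's inequality gives the bound for every solution when the running variable is linear. For an arbitrary priority order we show that nothing is left to prove: almost surely, if the solution is not unique then some solution gives each subject a different probability. That event has positive probability, so the theorem must exclude it. The same inequality yields a brief proof that the randomized controlled trial is the only optimal tie-breaker design.
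\end{abstract}

\section{Introduction}

A university with a limited number of scholarships may want to learn what they achieve while still favoring its strongest applicants. A hospital with few intensive care beds is in a similar position. Either one can randomize, while promising that nobody has a smaller chance of treatment than a person of lower priority. This promise leaves room for as many different probabilities as there are subjects. In computed optimal designs, however, the subjects fall into a handful of groups with one probability per group.

\citet[Theorem 5]{MO} account for this with a sparsity theorem, which is the main subject of this paper. Let
$$K=\binom{d+2}{2}.$$
For covariates sampled from a density on $\bbR^d$, the theorem states that the solution to their design problem has at most $K+2$ levels with probability one. The accompanying text asserts this for all solutions. Their proof changes variables to increments, checks Slater's condition, differentiates a Lagrangian, and counts free parameters in the KKT equations. We know of no other proof.

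Our argument needs none of those steps. The criterion and the budget see the design only through one symmetric matrix, which lies in a space of dimension $K$. If there are too many levels, we can therefore slide them, holding that matrix fixed, until two of them meet. This takes one paragraph and proves the theorem whenever the solution is unique. To treat all solutions without assuming uniqueness, we note that shifting $K$ levels moves the matrix in any direction we like, and we exhibit a direction that improves it.

No such direction exists for a design that exactly balances the first two moments of the covariates. A linear running variable rules this exception out. For an arbitrary priority order it does occur, and then the assertion about all solutions is false. Apart from a null set, our proof gives that assertion for every data set on which it is true.

Section~\ref{sec:setup} fixes the model and notation. Section~\ref{sec:efficiency} treats the unconstrained problem. Section~\ref{sec:convex} states the sparsity result, Theorem~\ref{thm:levels}, and then Theorem~\ref{thm:scope}, which shows that its scope cannot be enlarged. Section~\ref{sec:example} gives an instance of the exception that can be checked by hand, and Section~\ref{sec:discussion} has closing remarks. Appendix~\ref{sec:proofs} contains the proofs, which use no result from \citet{MO}.

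\subsection{Tie-breaker designs}

A tie-breaker design treats the subjects with a high running variable, withholds treatment from those with a low one, and randomizes the rest. The idea goes back to \citet{campbell}. \citet{owenvarian} work out its tradeoff between efficiency and short-term gain for one covariate. Also for one covariate, \citet{liowen} use extensions of the Neyman--Pearson lemma to find an optimal monotone design with a single jump. The multivariate problem and the criterion below are those of \citet{MO}.

\subsection{Sparse optimal designs}

Our ingredients are classical. Moving along a linear dependence until a constraint binds is the usual proof of Carath\'eodory's theorem, and it is the standard source of optimal designs with small support. See \citet{cookfedorov} for constrained designs and \citet{harman} for the set of all optimal designs. \citet{MO} themselves point out the resemblance between their bound and those of \citet{cookfedorov}. \citet{yangyang} give related results on extreme monotone functions under linear constraints.

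\citet{wang} bound the support of an A-optimal design by combining the KKT conditions with a general position assumption on rank-one matrices. Lemma~\ref{lem:generic} below is the analogous general position property for sums of such matrices. Lemma~\ref{lem:fischer} is a form of Fischer's inequality \citep[Section 7.8]{hornjohnson}. The pairwise identity that we use for linear running variables is the familiar one behind Chebyshev's association inequality.

\section{Setup}\label{sec:setup}

Subject $i\in\{1,\dots,n\}$ has covariates $X_i\in\bbR^d$, a treatment $Z_i\in\{-1,1\}$ and a response
\begin{equation}\label{eq:model}
Y_i=\beta_0+X_i^\top\beta+Z_i(\gamma_0+X_i^\top\gamma)+\varepsilon_i,
\end{equation}
with IID errors of mean zero and variance one. We describe a design by $q=2p-1\in[-1,1]$, where $p$ is the probability of treatment. The randomized controlled trial (RCT) is $q=0$.

Write $\tilde X=(1,X^\top)^\top$, and number the coordinates from zero. The expected information per subject in~\eqref{eq:model} is the positive semi-definite matrix
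\begin{equation}\label{eq:info}
M(q)=\begin{bmatrix}\tilde\Sigma&N(q)\\N(q)&\tilde\Sigma\end{bmatrix},
\quad\text{where}\quad
\tilde\Sigma=\bbE[\tilde X\tilde X^\top],\quad
N(q)=\bbE[q\tilde X\tilde X^\top].
\end{equation}
A design is \emph{prospectively D-optimal} if it maximizes $\det M(q)$. The map $N$ is linear, and its values are symmetric $(d+1)\times(d+1)$ matrices. These form a space $\mathcal S$ of dimension $K$.

\section{Efficiency and D-optimality}\label{sec:efficiency}

First let $X$ be random, with a finite and invertible covariance matrix, and let $q=q(X)$. Every tie-breaker design is a nondecreasing function of some running variable $X^\top\eta$. The next result therefore includes Theorem 2 of \citet{MO}.

\begin{theorem}\label{thm:rct}
The RCT is prospectively D-optimal among all designs. Any prospectively D-optimal design that is a nondecreasing function of $X^\top\eta$, for some $\eta\in\bbR^d$, equals the RCT almost surely.
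\end{theorem}

As in the original proof, optimality comes down to $N(q)=0$. One covariance identity then replaces the case analysis over the three treatment regions.

\section{Convex Formulation}\label{sec:convex}

Now let the covariates be given points $x_1,\dots,x_n\in\bbR^d$ with mean $\bar x$. A design is a vector $q$, and the expectations in~\eqref{eq:info} become averages:
$$
\tilde\Sigma=\frac1n\sum_{i=1}^n\tilde x_i\tilde x_i^\top
\quad\text{and}\quad
N(q)=\frac1n\sum_{i=1}^nq_i\tilde x_i\tilde x_i^\top,\qquad q\in\bbR^n.
$$
For a permutation $\pi$ giving the priority order and a budget $\mu\in[-1,1]$, the problem is
\begin{equation}\label{eq:problem}
\begin{split}
\max_q\ \ &\det M(q)\\
\text{s.t.}\ \ &-1\le q_{\pi(1)}\le\cdots\le q_{\pi(n)}\le1,\qquad \bar q=\mu.
\end{split}
\end{equation}
This is equivalent to the convex problem of minimizing $-\log\det(nM(q))$ in \citet{MO}. A solution exists by compactness. Since $\bar q=N(q)_{00}$, both the criterion and the budget depend on $q$ only through $N(q)$.

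\subsection{Piecewise constant optimal designs}

The \emph{levels} of $q$ are the distinct values among its entries. We call $q$ \emph{balanced} if both
\begin{equation}\label{eq:balanced}
b=\frac1n\sum_{i=1}^nq_i(x_i-\bar x)
\quad\text{and}\quad
H=\frac1n\sum_{i=1}^nq_i(x_i-\bar x)(x_i-\bar x)^\top
\end{equation}
are zero.

\begin{theorem}\label{thm:levels}
Consider problem~\eqref{eq:problem}, and let $K=\binom{d+2}{2}$.
\begin{enumerate}
\item[\rm(a)] For any covariates, any $\pi$ and any $\mu$, some solution has at most $K+1$ levels. In particular, a unique solution has at most $K+1$ levels.
\end{enumerate}
If $x_1,\dots,x_n$ are IID from a density on $\bbR^d$, then with probability one the following also hold, for all $\pi$ and $\mu$ at once.
\begin{enumerate}
\item[\rm(b)] Every solution with more than $K+1$ levels is balanced.
\item[\rm(c)] If $\pi$ sorts a running variable $r_i=x_i^\top\eta$ with $\eta\ne0$, then every solution has at most $K+1$ levels.
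\end{enumerate}
\end{theorem}

The vector $\eta$ in part (c) may depend on the data.

\subsection{Non-unique optimal designs}

One might hope to bound every solution for every $\pi$. The following result shows that this cannot be done. It plays no part in the proof of Theorem~\ref{thm:levels}. We take $n>K+2$, since the bound of $K+2$ levels is otherwise trivial.

\begin{theorem}\label{thm:scope}
Let $n>K+2$ and let $x_1,\dots,x_n$ be IID from a density on $\bbR^d$. With probability one, for all $\pi$ and $\mu$, problem~\eqref{eq:problem} has either a unique solution or a solution with $n$ levels. For $\mu=0$ and any fixed $\pi$, the second case has probability at least $1/n!$.
\end{theorem}

Thus, outside a null set, all solutions have at most $K+2$ levels exactly when the solution is unique. That is the case covered by Theorem~\ref{thm:levels}(a). We also see from Theorem~\ref{thm:levels}(c) that a linear running variable makes the solution almost surely unique.

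\section{A Six-subject Example}\label{sec:example}

Take $d=1$, so that $K+2=5$. Let $n=6$ and $\mu=0$, let $\pi$ be the identity, and set
$$
x=(3,1,5,0,4,2)\quad\text{and}\quad q=\tfrac1{20}(-10,-5,-1,1,5,10).
$$
Then $\sum_iq_i=\sum_iq_ix_i=\sum_iq_ix_i^2=0$. Hence $N(q)=0$, and $q$ is as efficient as the RCT. It is a solution with six levels. The three equations are linearly independent and all the inequalities in~\eqref{eq:problem} are strict, so a six-level solution also exists for every nearby $x$.

The example shows where the argument of \citet{MO} needs an extra hypothesis. Its last step asserts that a certain linear system, in a symmetric matrix and two Lagrange multipliers, almost surely has no solution. That system is homogeneous. Zero always solves it, and zero is the actual value of those unknowns here.

\section{Discussion}\label{sec:discussion}

The existence of a sparse optimum has little to do with D-optimality. The proof of Theorem~\ref{thm:levels}(a) keeps $N(q)$ fixed, so it applies to any criterion based on $M(q)$ whose optimum is attained. It also preserves any further constraint on $N(q)$, such as one on the short-term gain $\sum_iq_ix_i^\top\eta$. The determinant matters only when we ask about all optima. They are sparse when the priority order prevents exact balance, and a linear running variable prevents it for every nonconstant design.

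\appendix
\section{Proofs}\label{sec:proofs}

We write $\one_B\in\bbR^n$ for the indicator of a set $B$ of subjects. The first lemma says that shrinking off-diagonal blocks raises a determinant.

\begin{lemma}\label{lem:fischer}
Let $M$ be a positive definite block matrix whose block diagonal part $M_0$ differs from $M$. Then $\det((1-t)M+tM_0)>\det M$ for $0<t\le1$.
\end{lemma}
\begin{proof}
The matrix $M_0^{-1/2}MM_0^{-1/2}$ has unit diagonal and is not the identity. Its eigenvalues $\lambda_j>0$ thus have mean one and are not all equal, so their product $\rho$ is below one by the AM--GM inequality. By the weighted AM--GM inequality,
\[
\frac{\det((1-t)M+tM_0)}{\det M_0}=\prod_j\bigl((1-t)\lambda_j+t\bigr)\ge\rho^{1-t}>\rho=\frac{\det M}{\det M_0}.\qedhere
\]
\end{proof}

\smallskip
\begin{proof}[\bf Proof of Theorem~\ref{thm:rct}]
If $N(q)\ne0$, then $M(q)$ is singular or Lemma~\ref{lem:fischer} applies with $t=1$. Either way $\det M(q)<\det M(0)$. The optimal designs are therefore those with $N(q)=0$, and the RCT is one of them.

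Let $q$ be an optimal design that is a nondecreasing function of $R=X^\top\eta$. The top row of $N(q)=0$ gives $\bbE[q]=\bbE[qR]=0$. For an independent copy $(q',R')$, it follows that $\bbE[(q-q')(R-R')]=0$. The integrand is nonnegative, and it is positive when $q\ne q'$. So $q$ is almost surely constant, and the constant is $\bbE[q]=0$.
\end{proof}

\smallskip
\begin{proof}[\bf Proof of Theorem~\ref{thm:levels}(a)]
Take a solution $q$ with the fewest levels. Let these be $v_1<\dots<v_m$, attained on sets $B_1,\dots,B_m$, and suppose that $m\ge K+2$. Since $\dim\mathcal S=K$, there is a nonzero
$$h=\sum_{j=1}^{K+1}c_j\one_{B_j}\quad\text{with}\quad N(h)=0,$$
and we choose its sign so that $c_1\ge0$. Follow $q+th$ as $t$ grows from zero. The criterion and the budget do not change, the top level stays at $v_m$, and the bottom level does not fall. Because $\bar h=N(h)_{00}=0$, some level rises at a constant rate, so there is a first $t$ at which two levels meet. At that $t$ the levels are still in order and lie in $[v_1,v_m]$. Then $q+th$ is a solution with fewer levels, a contradiction.
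\end{proof}

The density assumption enters through the next lemma.

\begin{lemma}\label{lem:generic}
Let $x_1,\dots,x_n$ be IID from a density on $\bbR^d$. With probability one, $N(\one_{B_1}),\dots,N(\one_{B_k})$ are linearly independent for all $k\le K$ and all disjoint nonempty sets $B_1,\dots,B_k\subseteq\{1,\dots,n\}$.
\end{lemma}
\begin{proof}
If $C\in\mathcal S$ and the polynomial $\tilde z^\top C\tilde z$ vanishes for all $z\in\bbR^d$, then $C=0$. So the matrices $\tilde z\tilde z^\top$ span $\mathcal S$, and some points $z_1,\dots,z_K$ give a basis. The Gram determinant of the $N(\one_{B_j})$ is a polynomial in $x_1,\dots,x_n$, and it is nonzero when $x_i=z_j$ for all $i\in B_j$ and $j\le k$. Its zero set thus has Lebesgue measure zero. There are only finitely many families of sets to consider.
\end{proof}

\smallskip
\begin{proof}[\bf Proof of Theorem~\ref{thm:levels}(b) and (c)]
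We may assume that $n\ge K+2$ and $|\mu|<1$, as otherwise no feasible design has more than $K+1$ levels. With probability one, the conclusion of Lemma~\ref{lem:generic} holds and the $x_i$ lie in no hyperplane, so that their covariance matrix $\Sigma$ is positive definite. The constant design has criterion $(1-\mu^2)^{d+1}\det(\Sigma)^2>0$, so $M(q)$ is positive definite at every solution.

We may also assume that $\bar x=0$. Centering replaces each $\tilde x_i$ by $L\tilde x_i$ with $\det L=1$, which affects neither the criterion nor the linear independence. With the parameters in the order $(\beta_0,\gamma_0\mid\beta\mid\gamma)$, and with $b$ and $H$ from~\eqref{eq:balanced},
$$
M(q)=\left[\begin{array}{cc|c|c}
1&\mu&0&b^\top\\
\mu&1&b^\top&0\\ \hline
0&b&\Sigma&H\\ \hline
b&0&H&\Sigma
\end{array}\right].
$$

Let $q$ be a solution with at least $K+2$ levels. Choose $K$ of them, avoiding the lowest and the highest. Small shifts of these levels preserve the inequalities in~\eqref{eq:problem}, and by Lemma~\ref{lem:generic} they produce every sufficiently small change of $N(q)$ in $\mathcal S$. For small $t>0$ we can therefore keep $\mu$ and replace $(b,H)$ by $(1-t)(b,H)$. By Lemma~\ref{lem:fischer}, this raises the determinant unless $b=0$ and $H=0$. So $q$ is balanced, which proves (b).

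In the setting of (c), this $q$ would satisfy
$$
0=2n^2\eta^\top b=\sum_{i,j}(q_i-q_j)(r_i-r_j).
$$
Every term is nonnegative, because $\pi$ sorts both $q$ and $r$. The vector $q$ is not constant, and neither is $r$, since $\eta^\top\Sigma\eta>0$. The term with $i=\pi(n)$ and $j=\pi(1)$ is then positive, a contradiction.
\end{proof}

\smallskip
\begin{proof}[\bf Proof of Theorem~\ref{thm:scope}]
Work on the same event of probability one, and let $q\ne q'$ be solutions. Then $|\mu|<1$, so $M(q)$ and $M(q')$ are positive definite. Strict concavity of $\log\det$ gives $N(q)=N(q')$, and $w=(q+q')/2$ is also a solution. Call a level set of $w$ \emph{free} if its level lies in $(-1,1)$. Both $q$ and $q'$ satisfy the inequalities in~\eqref{eq:problem}, so $q-q'$ is constant on each free set and zero elsewhere. Since $N(q-q')=0$, Lemma~\ref{lem:generic} shows that there are more than $K$ free sets $B$, and then that their matrices $N(\one_B)$ span $\mathcal S$.

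Take any $s\in[-1,1]^n$ that is strictly increasing along $\pi$. Choose a linear combination $g$ of the indicators of free sets with $N(g)=N(w-s)$, and put
$$w_t=(1-t)w+ts+tg.$$
Then $N(w_t)=N(w)$. For small $t>0$, the gaps between the levels of $w$ persist and $s$ breaks every tie in the order $\pi$. Also $w_t\in[-1,1]^n$, because $g$ vanishes wherever $w=\pm1$. So $w_t$ is a solution with $n$ levels.

For the last claim, let $E_\pi$ be the event that some nonzero $h\in[-1,1]^n$ with $N(h)=0$ is nondecreasing along $\pi$. Since $n>K$, the map $N$ always has a nonzero kernel, so these $n!$ events cover the sample space. They are equally likely by exchangeability, and hence $\bbP(E_\pi)\ge1/n!$. On $E_\pi$, both $0$ and $h$ are feasible for $\mu=0$, and both are optimal by Lemma~\ref{lem:fischer}. The solution is then not unique.
\end{proof}

\end{document}
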